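# Recovering a passive matrix without its transpose: the semidefinite Procrustes problem and the Matsaev norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Given forces $X\in\mathbb R^{n\times m}$ and the displacements $B=AX$ produced by an unknown matrix $A$ with $A+A^\top\succeq0$, the non-symmetric positive semidefinite Procrustes (NSPSDP) problem fits a matrix with the same property to the data. For $m<n$ it has many solutions, and Gillis and Sicilia (Lin. Alg. Appl., 2025) described the one of minimum Frobenius norm. We determine how accurately $A$ itself can be recovered, in the spectral norm, from exact and adaptively chosen products with $A$ and none with $A^\top$. If the singular values of $A$ are bounded by $s_1\ge\dots\ge s_n$, the answer is governed by

$$\mu_k=\min\Big\{\sum_{l\ge0}s_{2^lk},\ \min_{j\le k}js_j\Big\},$$

whose first term behaves like a tail of the Matsaev norm $\sum_j s_j/j$. We use $O(k\log^4n)$ measurements on a randomized block Krylov subspace. With probability at least $0.8$, this subspace captures the range of $A$ up to $O(\mu_k)$, and the minimum-norm solution has error $O(\sqrt{s_1\mu_k})$. Conversely, for every sequence $s$, no randomized adaptive method with at most $ck/\log n$ measurements improves either worst-case bound by more than a constant factor. In particular, decay of the singular values does not ensure recoverability. For $s_j=(\log ej)^{-\beta}$ and $\lceil\log_2n\rceil^5\le m\le\sqrt n$, the optimal error tends to zero with growing $n$ if and only if $\beta>1$.

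## 1 Introduction

Let $X,B\in\mathbb R^{n\times m}$ and let $\mathcal N^n_\succeq=\{M\in\mathbb R^{n\times n}:M+M^\top\succeq0\}$. The NSPSDP problem is

$$\min_{M\in\mathcal N^n_\succeq}\|MX-B\|_F^2. \tag{$\mathcal{NP}$}$$

It is used to estimate the compliance matrix $A$ of a deformable object from applied forces $X$ and observed displacements $B$ [17]. The constraint expresses that the object cannot produce energy, so we call the elements of $\mathcal N^n_\succeq$ *passive*. In operator theory they are called accretive. Baghel et al. [1] reduced $(\mathcal{NP})$ to a problem of size $\operatorname{rank}(X)$, following the treatment of the symmetric case in [7]. Gillis and Sicilia [8] proved that the minimum is always attained, and they described the solution of minimum norm.

These works concern the fit to the data. The purpose of the experiment, however, is to know $A$, also on forces that were never applied. When $m<n$, how close to $A$ can an estimate be, and which forces should be used?

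An experiment yields $Ax$ but never $A^\top x$, and this matters. With both products, $O(k\log n)$ of them give an approximation with error $O(\sigma_k(A))$ [13, 19]. With products by $A$ alone, even the exact recovery of a general rank-one matrix takes $n$ of them [12]. Boullé et al. [3] asked how non-self-adjoint operators can nevertheless be learned from forward data. They gave guarantees for nearly symmetric low-rank matrices, and for operators whose adjoint has its range controlled by a known self-adjoint operator. Gallmeier and Otto [6] treat matrices with known row subspaces, and [4, 11] study transpose-free algorithms more broadly. Passivity is a different kind of information: it singles out no subspace, and it allows matrices that are far from symmetric.

### 1.1 Contributions and outline of the paper

A *scheme with $m$ measurements* chooses $x_1,\dots,x_m$ one after the other and receives each $Ax_t$ exactly. It may use randomness, all previous answers and unlimited computation. For $s_1\ge\dots\ge s_n\ge0$, with $s_j=0$ for $j>n$, let

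$$\mathcal N(s)=\{A\in\mathcal N^n_\succeq:\ \sigma_j(A)\le s_j\text{ for all }j\}.$$

We consider two minimax errors. In both, the scheme may depend on $s$ and must succeed with probability at least $3/4$ for every $A\in\mathcal N(s)$.

- The *recovery error* $\mathcal E_m(s)$ is the infimum of the $\varepsilon$ for which some scheme returns $\hat A$ with $\|A-\hat A\|_2\le\varepsilon$.
- The *range error* $\mathcal R_m(s)$ is the infimum of the $\varepsilon$ for which some scheme returns an orthogonal projector $P$ of rank at most $m$ with $\|(I-P)A\|_2\le\varepsilon$.

Define

$$\omega_k(s)=\sum_{l\ge0}s_{2^lk},\qquad \mu_k(s)=\min\Big\{\omega_k(s),\ \min_{1\le j\le k}js_j\Big\}. \tag{1}$$

Up to a factor of two, $\omega_k(s)$ equals $s_k+\sum_{j>k}s_j/j$. This is a tail of the norm of the Matsaev ideal, known from the theory of Volterra operators [9].

We prove that, for every $s$,

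$$\mathcal R_m(s)\ \text{ is of order }\ \mu_k(s),\qquad \mathcal E_m(s)\ \text{ is of order }\ \sqrt{s_1\mu_k(s)}.$$

The upper bounds hold for $m\ge Ck\log^4n$ and the lower bounds for $m\le ck/\log n$, with absolute constants throughout (Theorem 6.1). The upper bound on $\mathcal E_m$ is attained, without knowledge of $s$, by the minimum-norm solution of [8] when the displacements are fed back as new forces.

The square root comes from an elementary Cauchy–Schwarz argument. The main content is the quantity $\mu_k$. One might expect $s_k$ in its place, as for symmetric matrices, but this is false. All the smaller singular values contribute, and $\mu_k$ can stay bounded away from zero while $s_k$ tends to zero (Corollary 6.2).

Section 2 recalls the minimum-norm solution and some classical tools. Section 3 bounds the error of this solution for arbitrary forces. Section 4 presents the measurement scheme and proves the upper bounds. Section 5 proves the lower bounds, and Section 6 combines the results and works out two examples.

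## 2 An overview of the NSPSDP problem and of the tools used

Throughout, $n\ge4$ and $q=\lceil\log_2n\rceil$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $P^\perp=I-P$ for an orthogonal projector $P$. Singular values with index larger than the dimension are zero.

### 2.1 The minimum-norm solution

**Theorem 2.1** [8, Theorems 3.1 and 3.4]. *Let $X=U_1\Sigma_1V_1^\top$ be a compact SVD with $r=\operatorname{rank}(X)\ge1$, and let $U=(U_1\ U_2)$ be orthogonal. Let $\hat A_{11}$ minimize $\|A_{11}\Sigma_1-U_1^\top BV_1\|_F$ over $\mathcal N^r_\succeq$. Let $W_1\Lambda W_1^\top$ be a compact eigendecomposition of its symmetric part, with $\Lambda\succ0$, and let $Z=U_2^\top BV_1\Sigma_1^{-1}$. The solution of $(\mathcal{NP})$ of minimum Frobenius norm is*

$$A_\star=U\begin{pmatrix}\hat A_{11}&(YW_1^\top-Z)^\top\\ Z&N\end{pmatrix}U^\top,\qquad N=\tfrac14Y\Lambda^{-1}Y^\top,$$

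*where $Y$ is the unique minimizer of $f(Y)=\|YW_1^\top-Z\|_F^2+\frac1{16}\|Y\Lambda^{-1}Y^\top\|_F^2$.*

### 2.2 Classical tools

We use the following inequalities of Weyl and Horn [14, Chapter 3]:

$$\sigma_{i+j-1}(M_1+M_2)\le\sigma_i(M_1)+\sigma_j(M_2),\qquad \sigma_{i+j-1}(M_1M_2)\le\sigma_i(M_1)\sigma_j(M_2),$$

$$\prod_{t\le i}\sigma_t(M_1M_2)\le\prod_{t\le i}\sigma_t(M_1)\sigma_t(M_2).$$

**Lemma 2.2.** *Let $T\in\mathcal N^n_\succeq$, $\lambda>0$ and $F=T(T+\lambda I)^{-1}$. Then*

$$\|(T+\lambda I)^{-1}\|\le1/\lambda,\qquad\sigma_j(F)\le\min\{1,\sigma_j(T)/\lambda\},\qquad(I-F)T=\lambda F,$$

*and $\|e^{-tT}\|\le1$ for $t\ge0$.*

*Proof.* The first two claims follow from $\|(T+\lambda I)x\|^2\ge\|Tx\|^2+\lambda^2\|x\|^2$. The third follows from $I-F=\lambda(T+\lambda I)^{-1}$. Finally, $\|e^{-tT}x\|^2$ has a nonpositive derivative in $t$. ∎

For a matrix $M$, let

$$\tau_h(M)=\sigma_{h+1}(M)+\Big(\frac1h\sum_{j>h}\sigma_j(M)^2\Big)^{1/2}.$$

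**Lemma 2.3** [13, Theorem 10.6]. *Let $M\in\mathbb R^{n\times n}$ and $h\ge2$, and let $G\in\mathbb R^{n\times2h}$ be standard Gaussian. Let $P$ be the orthogonal projector onto $\operatorname{range}(MG)$. Then $\mathbb E\|P^\perp M\|\le4\tau_h(M)$. Hence $\|P^\perp M\|\le40\tau_h(M)$ with probability at least $0.9$.*

This is the cited result with oversampling parameter $h$. If $2h>n$, then $P^\perp M=0$ almost surely.

**Lemma 2.4.** *Let $g$ be holomorphic near the disc $|z|\le32$, with $g(0)=1$ and $|g|\le\gamma$ on this disc. There is $\rho\in[2,4]$ such that $|g(z)|\ge\gamma^{-7}$ whenever $|z|=\rho$.*

*Proof.* We use the minimum modulus theorem [18, Chapter I, Theorem 11]. If $g(0)=1$, $|g|\le\gamma$ on $|z|\le2eR$ and $0<\eta\le3e/2$, it states that $\log|g|\ge-(2+\log\frac{3e}{2\eta})\log\gamma$ on $|z|\le R$, outside discs whose radii sum to at most $4\eta R$. Take $R=4$ and $\eta=1/32$. The diameters of the exceptional discs sum to at most $1$, so some circle of radius in $[2,4]$ avoids them. ∎

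## 3 The error of the minimum-norm solution

The minimum-norm solution has to guess the action of $A$ on the forces that were not applied. We first show that this guess is never larger than the observed block $Z$.

**Lemma 3.1.** *With the notation of Theorem 2.1, $\|A_\star U_2v\|\le\|Z^\top v\|$ for all $v\in\mathbb R^{n-r}$.*

*Proof.* The condition $\nabla f(Y)=0$ reads $2(Y-ZW_1)+NY\Lambda^{-1}=0$. Multiplying on the right by $Y^\top/2$ gives

$$YY^\top+2N^2=ZW_1Y^\top.$$

With $y=W_1Y^\top v$ and $z=Z^\top v$, this implies $\|y\|^2+2\|Nv\|^2=z^\top y$. Therefore

$$\|A_\star U_2v\|^2=\|y-z\|^2+\|Nv\|^2=\|z\|^2-\|y\|^2-3\|Nv\|^2\le\|z\|^2.\qquad∎$$

**Theorem 3.2.** *Let $A\in\mathcal N^n_\succeq$, let $X$ have rank $r\ge1$, and let $B=AX+E$. Let $P$ be the orthogonal projector onto $\operatorname{range}(X)$. Then*

$$\|A-A_\star\|\le4\sqrt{\|A\|\,\|P^\perp A\|}+\frac{2\|E\|_F}{\sigma_r(X)}.$$

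*Proof.* Let $\delta=\|P^\perp A\|$ and $e=\|E\|_F/\sigma_r(X)$. The matrix $A_\star X$ is the projection of $B$ onto the convex set $\{MX:M\in\mathcal N^n_\succeq\}$, which contains $AX$. Hence $\|(A_\star-A)X\|_F\le\|E\|_F$, and so $\|(A_\star-A)P\|\le e$. By Lemma 3.1,

$$\|A_\star P^\perp\|\le\|Z\|=\|P^\perp A_\star P\|\le\delta+e.$$

Let $H=(A+A^\top)/2\succeq0$. Then

$$\|HP^\perp\|^2\le\|H\|\,\|P^\perp HP^\perp\|\le\|A\|\delta.$$

Since $AP^\perp=2HP^\perp-(P^\perp A)^\top$, we get $\|AP^\perp\|\le2\sqrt{\|A\|\delta}+\delta$. The claim follows by adding the bounds on $(A_\star-A)P$, $A_\star P^\perp$ and $AP^\perp$, and using $\delta\le\|A\|$. ∎

**Remark 1.** The choice of forces is essential. Suppose that $E=0$ and that $X$ is Gaussian with $m\le n$ columns. Lemma 3.1 gives $\|A_\star\|_F^2\le2\|AP\|_F^2$, and the right-hand side has mean $2(m/n)\|A\|_F^2$. For $m\ll n$, the minimum-norm solution is then close to zero rather than to $A$.

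## 4 An algorithm for choosing the forces

By Theorem 3.2, we need forces whose span nearly contains the range of $A$. The usual power scheme achieves this with $(AA^\top)^qA$, which is not available. We use the Krylov subspaces

$$\mathcal K_t=\operatorname{range}(G,AG,\dots,A^{t-1}G)$$

instead.

> **Algorithm 1.**
> **Input:** a routine $x\mapsto Ax$ with $A\in\mathcal N^n_\succeq$, and an integer $k\ge1$.
> 1. Set $b=4qk$ and $d=3001q^3$. Draw a standard Gaussian matrix $G\in\mathbb R^{n\times b}$.
> 2. Build an orthonormal basis $X$ of $\mathcal K_d$ by the block Arnoldi process, and record $B=AX$.
> 3. Return $P=XX^\top$ and the minimum-norm solution $A_\star$ of $(\mathcal{NP})$.

The algorithm makes at most $bd=12004kq^4$ measurements. We have not tried to optimize the constants. The two terms of $\mu_k$ in (1) come from two different arguments, which we give in turn.

### 4.1 Powers of a passive matrix

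The bound $q\lambda$ in the next lemma is an inequality of Landau–Kolmogorov type, classical for generators of contraction semigroups [15, 16]. We also need a bound that does not grow with $q$ when $T$ has few large singular values.

**Lemma 4.1.** *Let $T\in\mathcal N^n_\succeq$ and $j\ge1$, and let $\lambda>0$ satisfy $\lambda\ge64\sigma_j(T)$. If $x$ is a unit vector with $\|T^qx\|\le(\lambda/4)^q$, then*

$$\|Tx\|\le\min\{q,53j\}\,\lambda.$$

*Proof.* Let $F=T(T+\lambda I)^{-1}$. Iterating $T=\lambda F+FT$ gives

$$T=\lambda\sum_{t=1}^{q-1}F^t+(T+\lambda I)^{-(q-1)}T^q.$$

By Lemma 2.2 and the assumption on $x$,

$$\|Tx\|\le\lambda\Big(1+\sum_{t=1}^{q-1}\|F^tx\|\Big),\qquad\|F^qx\|\le4^{-q}. \tag{2}$$

Since $\|F\|\le1$, this proves the bound $q\lambda$.

For the other bound, use a truncated SVD to write $F=L+E$ with $\operatorname{rank}(L)<j$, $\|L\|\le1$ and $\|E\|\le1/64$. For complex $z$ with $|z|\le32$, we have $\|(I-zE)^{-1}\|\le2$ and

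$$I-zF=(I-zE)(I-M(z)),\qquad M(z)=z(I-zE)^{-1}L.$$

The matrix $M(z)$ has rank less than $j$ and norm at most $64$. Thus all singular values of $I-M(z)$ are at most $65$, and fewer than $j$ of them exceed $1$.

The function $g(z)=\det(I-M(z))$ therefore satisfies $g(0)=1$ and $|g|\le65^j$. On the circle $|z|=\rho$ given by Lemma 2.4,

$$\|(I-zF)^{-1}\|\le\frac{2\prod_{t<n}\sigma_t(I-M(z))}{|g(z)|}\le2\cdot65^{8j}\le2^{50j}.$$

On this circle, $(I-zF)^{-1}(I-z^qF^q)=\sum_{t<q}z^tF^t$. Cauchy's estimate for the coefficients of this polynomial, together with (2), gives for $t<q$

$$\|F^tx\|\le\rho^{-t}\,2^{50j}\,(1+\rho^q4^{-q})\le2^{50j+1-t}.$$

As also $\|F^tx\|\le1$, the sum in (2) is at most $50j+2$. ∎

### 4.2 A filter with one factor for each scale

Powers alone treat all the small singular values as if they were equal to $\sigma_k$. The next lemma uses a separate factor for each dyadic block of singular values.

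**Lemma 4.2.** *Let $R\in\mathcal N(s)$, with $s_k>0$ and $\|R\|\le64qs_k$. There is a real polynomial $\varphi$ of degree at most $D=3000q^3$ such that*

$$\|R-\varphi(R)\|\le25\,\omega_k(s),\qquad\tau_{2k}(\varphi(R))\le18s_k.$$

*Proof.* For $l=1,\dots,q$, let

$$\lambda_l=\max\{16s_{2^{l-1}k},\ s_k/q\},\qquad F_l=R(R+\lambda_lI)^{-1},$$

and let $\Phi=F_1\cdots F_q$. We first prove estimates for $\Phi R$, and then replace $\Phi$ by a polynomial.

*Distance to $R$.* We have $I-\Phi=\sum_lF_1\cdots F_{l-1}(I-F_l)$, so Lemma 2.2 yields

$$\|R-\Phi R\|\le\sum_{l=1}^q\lambda_l\le17\,\omega_k(s). \tag{3}$$

*Singular values.* Let $2^Lk\le i\le n$, so that $L\le q$. For each $l\le L$, at least half of the first $i$ singular values of the contraction $F_l$ are at most $1/16$. Horn's inequality gives

$$\sigma_i(\Phi)^i\le\prod_{l=1}^q\prod_{t\le i}\sigma_t(F_l)\le16^{-Li/2},$$

that is, $\sigma_i(\Phi)\le4^{-L}$. Hence

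$$\sum_{i\ge k}\sigma_i(\Phi)^2\le\sum_{L\ge0}2^Lk\,16^{-L}\le2k.$$

Since $\sigma_{i+k-1}(\Phi R)\le\sigma_i(\Phi)s_k$, we obtain

$$\tau_{2k}(\Phi R)\le2s_k. \tag{4}$$

*Polynomial approximation.* Let $t_1,\dots,t_q$ be independent exponential random variables with rates $\lambda_1,\dots,\lambda_q$. Then $I-F_l=\mathbb E\,e^{-t_lR}$, and so

$$\Phi=\sum_{S\subseteq\{1,\dots,q\}}(-1)^{|S|}\,\mathbb E\,e^{-t_SR},\qquad t_S=\sum_{l\in S}t_l.$$

Put $\lambda_0=s_k/q$ and $\theta=8q/\lambda_0$. Since $\mathbb E\,e^{\lambda_0t_l/2}\le2$, Markov's inequality gives $\mathbb P(t_S>\theta)\le2^qe^{-4q}$.

For $t\le\theta$ we have $t\|R\|\le512q^3$. Because the semigroup is contractive, the Taylor polynomial of $e^{-tR}$ of degree $D-1$ has error at most $(512q^3)^D/D!\le2^{-D}$.

In each expectation above, discard the event $t_S>\theta$ and replace the exponential by this Taylor polynomial. The result is a real polynomial $\psi$ of degree less than $D$ with

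$$\|\psi(R)-\Phi\|\le2^q(2^qe^{-4q}+2^{-D})\le2\cdot8^{-q}.$$

Let $\varphi(z)=z\psi(z)$. As $n\le2^q$ and $q\ge2$,

$$\|\varphi(R)-\Phi R\|_F\le\sqrt n\cdot2\cdot8^{-q}\cdot64qs_k\le8s_k.$$

A perturbation of Frobenius norm $8s_k$ increases each of the two terms of $\tau_{2k}$ by at most $8s_k$. The claims now follow from (3) and (4). ∎

### 4.3 The error of the algorithm

**Theorem 4.3.** *Let $A\in\mathcal N^n_\succeq$ have singular values $\sigma=(\sigma_j)$. With probability at least $0.8$, the output of Algorithm 1 satisfies*

$$\|P^\perp A\|\le3400\,\mu_k(\sigma),\qquad\|A-A_\star\|\le240\sqrt{\sigma_1\mu_k(\sigma)}.$$

*Proof.* The second bound follows from the first by Theorem 3.2. Let $G_1$ and $G_2$ be disjoint blocks of $2qk$ and $4k$ columns of $G$.

*Step 1.* Let $P_1$ be the orthogonal projector onto $\mathcal V_1=\operatorname{range}(A^qG_1)\subseteq\mathcal K_{q+1}$. Weyl's inequality gives $\sigma_{qk+1}(A^q)\le\sigma_k^q$. By Lemma 2.3, with probability at least $0.9$,

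$$\|P_1^\perp A^q\|\le40(1+\sqrt n)\sigma_k^q\le(16\sigma_k)^q.$$

Assume that this holds, and let $j\le k$. We apply Lemma 4.1 to $T=A^\top$, to the unit vectors orthogonal to $\mathcal V_1$, and to any $\lambda>64\sigma_j$. This gives

$$\|P_1^\perp A\|\le64\min\{q,53j\}\,\sigma_j\qquad(1\le j\le k). \tag{5}$$

Since $\mathcal V_1\subseteq\mathcal K_d$, we get $\|P^\perp A\|\le3400\min_{j\le k}j\sigma_j$. If $\sigma_k=0$, the proof is complete.

*Step 2.* Let $\sigma_k>0$ and $R=P_1^\perp AP_1^\perp$. Then $R\in\mathcal N(\sigma)$, and $\|R\|\le64q\sigma_k$ by (5). Let $\varphi$ be given by Lemma 4.2. Both $R$ and $\varphi$ are independent of $G_2$.

Let $P_2$ be the orthogonal projector onto $\operatorname{range}(\varphi(R)G_2)$. By Lemma 2.3, with conditional probability at least $0.9$,

$$\|P_2^\perp R\|\le\|R-\varphi(R)\|+40\,\tau_{2k}(\varphi(R))\le745\,\omega_k(\sigma).$$

*Step 3.* For $t\ge q+1$, the subspace $\mathcal K_t$ contains $\mathcal V_1$, so it is invariant under $P_1^\perp$. Thus $R\mathcal K_t\subseteq\mathcal K_{t+1}$, and

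$$\operatorname{range}(\varphi(R)G_2)\subseteq\mathcal K_{q+1+D}\subseteq\mathcal K_d.$$

Moreover, $\mathcal K_d$ contains $\mathcal V_1$ and $A\mathcal V_1$. Hence $P^\perp=P^\perp P_1^\perp$ and $P^\perp AP_1=0$, so that $P^\perp A=P^\perp R$. We conclude that $\|P^\perp A\|\le\|P_2^\perp R\|\le745\,\omega_k(\sigma)$. ∎

**Remark 2.** Since $X$ is orthonormal and the data are exact, $\hat A_{11}=X^\top B$, and the reduced problem of Theorem 2.1 requires no iteration. The explicit solution of $(\mathcal{NP})$ with $Y=0$ also satisfies Lemma 3.1, and hence the same error bound.

## 5 Lower bounds for all measurement schemes

We now show that the sum $\omega_k$ is not an artifact of the proof. We construct a small block with a large norm and small eigenvalues. We then hide each of its eigenvalues in an eigenspace of high dimension.

### 5.1 What a scheme can observe

Let $A_0\in\mathbb R^{p\times p}$ and $w\in\mathbb R^p$, with $p+1\le n$. For an orthogonal matrix $Q\in\mathbb R^{p\times p}$, let

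$$A(Q)=\begin{pmatrix}s_1&2\sqrt{s_1}\,w^\top Q^\top&0\\0&QA_0Q^\top&0\\0&0&0\end{pmatrix}\in\mathbb R^{n\times n}. \tag{6}$$

For a random $Q$, adaptive schemes are confined to Krylov subspaces. This principle is used in [2, 5, 20], and the following simple version is enough for us.

**Lemma 5.1.** *Let $Q$ be Haar distributed, and run a deterministic scheme with $m$ measurements on $A(Q)$. There are a random subspace $K\subseteq\mathbb R^p$ and a $\sigma$-algebra $\mathcal F$ such that:*

1. *$K$, the restriction of $Q$ to $K$, and all the answers are determined by $\mathcal F$;*
2. *given $\mathcal F$, the restriction of $Q$ to $K^\perp$ is a uniformly distributed isometry onto $(QK)^\perp$;*
3. *$K$ has the law of the smallest $A_0$-invariant subspace containing $m$ independent standard Gaussian vectors.*

*Proof.* We construct $K_t$ and $\mathcal F_t$ with these properties for the first $t$ measurements, starting from $K_0=\{0\}$. If $K_t=\mathbb R^p$, there is nothing more to reveal.

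Otherwise, let $f\in\mathbb R^p$ be the middle block of the next force, which is determined by $\mathcal F_t$. Choose a unit vector $f'\perp QK_t$, also determined by $\mathcal F_t$, such that $f\in QK_t+\mathbb Rf'$. By property 2, $g=Q^\top f'$ is uniform on the unit sphere of $K_t^\perp$.

Let $K_{t+1}$ be the smallest invariant subspace containing $K_t$ and $g$. Its conditional law would be the same if $g$ were a standard Gaussian vector of $\mathbb R^p$, which gives property 3. We obtain $\mathcal F_{t+1}$ by revealing first $g$ and then the restriction of $Q$ to $K_{t+1}$. The invariance of the Haar measure gives property 2.

The next answer involves $Q$ only through $Q^\top f$ and $QA_0Q^\top f$. Both $Q^\top f$ and $A_0Q^\top f$ lie in $K_{t+1}$, which gives property 1. ∎

### 5.2 A passive matrix with a hidden direction

**Lemma 5.2.** *Let $m\ge1$, $k\ge220mq$ and $\mu=\mu_k(s)>0$. There are $p\le n-1$, $A_0\in\mathbb R^{p\times p}$ and $w\in\mathbb R^p$ such that:*

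1. *$x^\top A_0x\ge(w^\top x)^2$ for all $x$, and $\mu/84\le\|w\|^2\le\mu/42$;*
2. *$\sigma_t(A_0)\le16s_{t+1}$ for all $t\ge1$;*
3. *if $K$ is the smallest $A_0$-invariant subspace containing $m$ independent standard Gaussian vectors, and $P_K$ is its orthogonal projector, then $\dim K^\perp\ge82m$ and $\mathbb E\|P_Kw\|^2\le\|w\|^2/20$.*

*Proof.* We work over $\mathbb C$ and then identify $\mathbb C^{p/2}$ with $\mathbb R^p$. This identification doubles the multiplicity of each singular value.

*Step 1: the eigenvalues.* For $a>0$, let $\nu(a)$ be the number of $l\ge0$ with $s_{2^lk}\ge a$. Let $\nu_j=\nu(\mu/j)$. The sequence $\nu_j$ is nondecreasing and bounded by $q+1$. Since $\mu\le\omega_k(s)$,

$$\mu\le\sum_{l\ge0}\min\{s_{2^lk},\mu\}=\int_0^\mu\nu(a)\,da\le\mu\sum_{j\ge1}\frac{\nu_{j+1}}{j(j+1)}.$$

Let $h=2q+1$. The terms with $j>h$ contribute at most $1/2$ to the last sum. Hence $S=\sum_{j\le h}\nu_{j+1}/j^2\ge1/2$.

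For $j\le h$, set $\ell_j=\nu_{j+1}/(42S)$. This sequence is nondecreasing, and

$$\ell_j\le\frac{\nu_{j+1}}{21},\qquad\sum_{j\le h}\frac{\ell_j}{j^2}=\frac1{42},\qquad\ell_j\le j. \tag{7}$$

The last inequality is clear for $j>q+1$. For $j\le q+1$, it follows from $\ell_j/(2j)\le\ell_j\sum_{t=j}^ht^{-2}\le1/42$.

Let $J=\{j\le h:\ell_j>0\}$. For $j\in J$, define

$$z_j=\frac{\mu}{\ell_j+\mathrm ij},\qquad w_j=\sqrt{\operatorname{Re}z_j},\qquad d_j=21m\,2^{\nu_{2j+1}}.$$

The moduli $|z_j|$ are decreasing and $|z_j|\le\mu/j$. Also $d_j\ge42m$. By (7), $\operatorname{Re}z_j$ lies between $\mu\ell_j/(2j^2)$ and $\mu\ell_j/j^2$, which gives the bounds on $\|w\|^2$.

*Step 2: the matrix.* Let $T$ be the upper triangular matrix indexed by $J$ with $T_{jj}=z_j$ and $T_{tj}=2w_tw_j$ for $t<j$. This is the classical triangular model of an operator whose Hermitian part has rank one (see [9]). Indeed, $T+T^*=2ww^*$. Let

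$$A_0=T\oplus\Delta,\qquad\Delta=\bigoplus_{j\in J}z_jI_{d_j},$$

and extend $w$ by zeros. Then $\operatorname{Re}(x^*A_0x)\ge|w^*x|^2$, which proves claim 1.

*Step 3: dimension and singular values.* For $j\in J$, let

$$n_j=1+2h+2\sum_{t\in J,\,t\le j}d_t.$$

With $\nu=\nu_{2j+1}\ge1$, we have $n_j\le44hm2^\nu\le2^{\nu-1}k$. The definition of $\nu$ gives $s_{2^{\nu-1}k}\ge\mu/(2j+1)$. Therefore

$$|z_j|\le3s_{n_j}\qquad\text{and}\qquad|z_j|\le3s_k. \tag{8}$$

In particular $s_{n_j}>0$, so $n_j\le n$. Taking the largest $j\in J$ gives $p+1\le n$.

Write $T=\mathrm i\operatorname{diag}(\operatorname{Im}z_j)+V$, and let $a=\|w\|^2$. Split $(0,a)$ into consecutive intervals of lengths $w_j^2$. Then $V/2$ is the compression of the Volterra operator $f\mapsto\int_x^af$ on $L^2(0,a)$ to the normalized indicator functions of these intervals.

The Volterra operator has singular values $2a/(\pi(2t-1))$, so $\sigma_t(V)\le\mu/t$. The diagonal term of $T$ satisfies the same bound. Hence $\sigma_t(T)\le4\mu/t$, and the real form of $T$ has $t$-th singular value at most $8\mu/t$.

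We can now bound the singular values of the real matrix $A_0$.

- If $t\le2h$, then $t+1\le k$, so $\mu\le(t+1)s_{t+1}$. By (8), $\sigma_t(A_0)\le\max\{8\mu/t,\,3s_k\}\le16s_{t+1}$.
- If $t>2h$, then $\sigma_t(A_0)$ is at most the $(t-2h)$-th singular value of the real form of $\Delta$. The latter is zero, or it equals $|z_j|$ for some $j$ with $t+1\le n_j$. By (8), it is at most $3s_{t+1}$.

This proves claim 2.

*Step 4: the eigenvectors of $T$.* The $z_j$ are distinct. An eigenvector $r_j$ of $T$ satisfies $|w^*r_j|^2=\operatorname{Re}(z_j)\|r_j\|^2>0$, so we may normalize it by $w^*r_j=1$. From $T+T^*=2ww^*$, the Gram matrix of these vectors is the Cauchy matrix

$$r_t^*r_j=\frac2{\bar z_t+z_j}.$$

Let $(y_j)$ be the dual basis, so that $y_j^*T=z_jy_j^*$ and $w=\sum_jy_j$. The number $\|y_j\|^2$ is the $j$-th diagonal entry of the inverse Gram matrix. Cauchy's determinant formula gives $\|y_j\|^2=\kappa_jw_j^2$, where

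$$\kappa_j=\prod_{t\in J\setminus\{j\}}\frac{|z_j+\bar z_t|^2}{|z_j-z_t|^2}=\prod_{t\in J\setminus\{j\}}\Big(1+\frac{4\ell_t\ell_j}{(\ell_t-\ell_j)^2+(t-j)^2}\Big).$$

Let $\alpha=\nu_{2j+1}/21$. For $t\le2j$ we have $\ell_t\le\alpha$, so these factors contribute at most

$$\prod_{i\ge1}\Big(1+\frac{4\alpha^2}{i^2}\Big)^2=\Big(\frac{\sinh2\pi\alpha}{2\pi\alpha}\Big)^2\le e^{4\pi\alpha}.$$

For $t>2j$ we have $t-j>t/2$. By (7), these factors contribute at most $\exp(16\alpha\sum_t\ell_t/t^2)\le e^{16\alpha/42}$. Hence

$$\kappa_j\le e^{13\alpha}\le2^{\nu_{2j+1}}. \tag{9}$$

*Step 5: the direction $w$ is hidden.* The minimal polynomial of the real matrix $A_0$ has degree at most $2|J|$. So $\dim K\le2|J|m$, and $\dim K^\perp\ge2\sum_j(d_j-m)\ge82m$.

View the $m$ starting vectors $g_1,\dots,g_m$ as the columns of a complex Gaussian matrix, scaled to have entries of unit variance. Split it into independent blocks: $G_0$ for $T$, and $G_j\in\mathbb C^{d_j\times m}$ for $z_jI_{d_j}$.

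Every $v\in K$ has the form $\sum_i\varphi_i(A_0)g_i$ for some polynomials $\varphi_i$. Let $c_j=(\varphi_i(z_j))_{i\le m}$. The component of $v$ in the block $z_jI_{d_j}$ is $v_j=G_jc_j$, so $c_j=G_j^\dagger v_j$. Consequently,

$$w^*v=\sum_{j\in J}y_j^*G_0c_j=\sum_{j\in J}y_j^*G_0G_j^\dagger v_j.$$

By the Cauchy–Schwarz inequality, $\|P_Kw\|^2\le\sum_j\|y_j^*G_0G_j^\dagger\|^2$.

The mean of an inverse complex Wishart matrix gives $\mathbb E\|G_j^\dagger\|_F^2=m/(d_j-m)$. With (9), we conclude that

$$\mathbb E\|P_Kw\|^2\le\sum_{j\in J}w_j^2\,\frac{\kappa_jm}{d_j-m}\le\frac{\|w\|^2}{20}.\qquad∎$$

### 5.3 The lower bounds

**Theorem 5.3.** *Let $m\ge1$ and $k\ge220mq$. For every nonincreasing nonnegative sequence $s$,*

$$\mathcal E_m(s)\ge\frac{\sqrt{s_1\mu_k(s)}}{120},\qquad\mathcal R_m(s)\ge\frac{\mu_k(s)}{4300}.$$

*Proof.* We may assume that $\mu=\mu_k(s)>0$. Take $A_0$ and $w$ from Lemma 5.2, and define $A(Q)$ by (6).

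The quadratic form of $A(Q)$ at $(\xi,Qx,x')$ is at least $(\sqrt{s_1}\xi+w^\top x)^2$, so $A(Q)$ is passive. Removing its first row shows that $\sigma_{t+1}(A(Q))\le\sigma_t(A_0)\le16s_{t+1}$. Since $\mu\le s_1$, we also have $\|A(Q)\|\le18s_1$. Thus $A(Q)/18\in\mathcal N(s)$.

We show that, for Haar distributed $Q$, every deterministic scheme has a large error on $A(Q)$ with probability at least $0.43$. By Fubini's theorem, every randomized scheme then has such an error with probability at least $0.43>1/4$ for some fixed $Q$.

Let $K$ and $\mathcal F$ be given by Lemma 5.1, and let $u=(I-P_K)w$. By Markov's inequality, with probability at least $0.9$,

$$\|u\|^2\ge\|w\|^2/2\ge\mu/168.$$

We condition on $\mathcal F$ and assume that this holds. The output of the scheme is then fixed.

*Recovery.* The matrices $Q$ and $Q'=Q(2P_K-I)$ have the same conditional law. The first rows of $A(Q)$ and $A(Q')$ differ by a vector of norm $4\sqrt{s_1}\|u\|$. So the output is at distance at least $2\sqrt{s_1}\|u\|$ from one of these two matrices. Hence the error is at least $2\sqrt{s_1\mu/168}$ with conditional probability at least $1/2$. Dividing by $18$ gives the first bound.

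*Range.* Let $P$ be the returned projector. Put $x=(0,Qu/\|u\|,0)$ and $v=(I-P_K)A_0u/\|u\|$. Then

$$\|v\|\ge\frac{u^\top A_0u}{\|u\|^2}\ge\frac{(w^\top u)^2}{\|u\|^2}=\|u\|^2.$$

We have $A(Q)x=a+b$, where $a$ is determined by $\mathcal F$ and $b=(0,Qv,0)$. The vector $b$ is uniform on the sphere of radius $\|v\|$ in a fixed subspace of dimension at least $82m$.

Thus $\mathbb E\|Pb\|^2\le\|v\|^2/82$. It follows that $\|P^\perp b\|\ge\|v\|/\sqrt2$ with conditional probability at least $40/41$. This event and the law of $b$ are invariant under $b\mapsto-b$. Moreover, $\|P^\perp(a\pm b)\|\ge\|P^\perp b\|$ for at least one choice of sign.

Therefore $\|P^\perp A(Q)\|\ge\mu/(168\sqrt2)$ with conditional probability at least $20/41$. Dividing by $18$ gives the second bound. In both cases, the overall probability is at least $0.9\cdot20/41>0.43$. ∎

## 6 The minimax errors and two examples

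The quantity $\mu_k(s)$ is nondecreasing in each $s_j$. Theorems 4.3 and 5.3 therefore give our main result.

**Theorem 6.1.** *There are absolute constants $c,C>0$ such that the following holds for all $n\ge4$, all $m,k\ge1$ and all $s_1\ge\dots\ge s_n\ge0$.*

1. *If $m\ge12004\,k\lceil\log_2n\rceil^4$, then*
$$\mathcal R_m(s)\le C\mu_k(s),\qquad\mathcal E_m(s)\le C\sqrt{s_1\mu_k(s)}.$$
*Both bounds are attained by Algorithm 1, which does not use $s$.*

2. *If $k\ge220\,m\lceil\log_2n\rceil$, then*
$$\mathcal R_m(s)\ge c\,\mu_k(s),\qquad\mathcal E_m(s)\ge c\sqrt{s_1\mu_k(s)}.$$

We always have $s_k\le\mu_k(s)\le(q+1)s_k$. If $s_{2j}\le\theta s_j$ for all $j$ and some $\theta<1$, then $\mu_k(s)\le s_k/(1-\theta)$. For more slowly decaying sequences, the difference between $\mu_k$ and $s_k$ decides whether recovery is possible at all. Below, $\asymp$ denotes equality up to constant factors.

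**Corollary 6.2.**

1. *Let $r\ge2$ and $0<\varepsilon\le1$. Let $s_j=1$ for $j<r$ and $s_j=\varepsilon$ for $r\le j\le n$. If $n$ is large enough and $12004\,rq^4\le m\le\sqrt n$, then, with absolute constants,*
$$\mathcal R_m(s)\asymp\mathcal E_m(s)^2\asymp\min\{1,\ \varepsilon r,\ \varepsilon\log n\}.$$

2. *Let $\beta>0$ and $s_j=(\log ej)^{-\beta}$ for $j\le n$. If $n$ is large enough in terms of $\beta$ and $q^5\le m\le\sqrt n$, then, with constants depending only on $\beta$,*
$$\mathcal R_m(s)\asymp\mathcal E_m(s)^2\asymp\begin{cases}(\log m)^{1-\beta}&\text{if }\beta>1,\\ 1&\text{if }\beta\le1.\end{cases}$$

*Proof.* For the first claim, apply Theorem 6.1 with $k=r$ and with $k=220mq$. For large $n$, both values satisfy $r\le k\le n^{2/3}$. So $\omega_k(s)\asymp\varepsilon\log n$ and $\min_{j\le k}js_j=\min\{1,\varepsilon r\}$.

For the second claim, use $k=\lfloor m/(12004q^4)\rfloor$ and $k=220mq$. For large $n$, both values satisfy $\log k\asymp\log m$ and $k\le n^{2/3}$. The terms of $\omega_k(s)$ with $l\le\frac12\log_2k$ sum to at least a constant times $(\log k)^{1-\beta}$. If $\beta>1$, comparison with an integral gives an upper bound of the same order on $\omega_k(s)$. Finally, $\min_{j\le k}js_j$ lies between a positive constant and $1$. ∎

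If products with $A^\top$ are allowed, or if $A$ is symmetric, the methods of [13, 19] achieve errors $O(\varepsilon)$ and $O((\log m)^{-\beta})$ in these two examples. Without the transpose, the first example shows that a passive matrix of norm at most one, within $1/\log n$ of a matrix of rank about $\log n$, cannot in general be recovered beyond a fixed constant error from $\sqrt n$ measurements.

## 7 Conclusion

We determined, for every bound on the singular values, how well a passive matrix and its range can be recovered from forward measurements. The errors are characterized up to absolute constants, with a polylogarithmic gap in the number of measurements. They depend on the whole tail of the singular values through the Matsaev sum. The optimal order is attained by the minimum-norm solution of the NSPSDP problem, provided that the forces span a randomized block Krylov subspace.

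The results concern the spectral norm and exact arithmetic. Theorem 3.2 allows noisy data for given forces, but our analysis of the feedback in Algorithm 1 assumes exact measurements. Treating noise within this feedback and closing the polylogarithmic gap remain open.
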